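# A Kesten–Stigum Law for Fractional Graph Laplacians on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional graph Laplacians raise the singular values of the normalized adjacency to a power $\alpha$, and were proposed as a remedy for oversmoothing. On directed graphs they are dense, signed and non-normal, and it has not been known what the associated neural ODEs retain at large depth. We answer this question for class-exchangeable digraphs. These include directed block models and, under mild regularity, arbitrary labelled digraphs whose in-neighborhoods are shuffled within classes. Two $k\times k$ matrices locate the outlying eigenvalues and give a sharp threshold for the survival of class information. We also compute the class separation exactly at every depth. The exponent moves the threshold: on an explicit 6-regular digraph, the classes are recovered almost perfectly for $\alpha<\log 5/\log 9$ and lost for larger $\alpha$. Finally, we determine the limits of nonlinear fractional networks on the sparse directed block model, at every average degree. They amplify arbitrarily weak features above the signal-to-noise ratio $(\sqrt5-1)/2$ and cannot do so below it, whereas networks with $\alpha=1$ need a ratio of $1$.

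## 1 Introduction

Graph neural networks (GNNs) reach distant nodes by repeating a propagation step, but repetition tends to erase the differences between classes (Oono and Suzuki, 2020). This *oversmoothing* is usually diagnosed through the Dirichlet energy (Cai and Wang, 2020). A large energy does not guarantee useful features, however, since pure noise has a large energy too. For node classification, what matters is whether the class means remain visible.

On undirected graphs, this question has been studied by Keriven (2022), Wu et al. (2023) and Baranwal (2026), among others. We study it for fractional Laplacians on directed graphs.

### 1.1 Fractional Laplacian Neural ODEs

Maskey et al. (2023) take the singular value decomposition $L=U\Sigma V^{\mathsf T}$ of the normalized adjacency, set $L^\alpha=U\Sigma^\alpha V^{\mathsf T}$, and evolve the features by
$$x'=-L^\alpha xW\qquad\text{or}\qquad x'=iL^\alpha xW .$$
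Extending Di Giovanni et al. (2023), they identify the dominant frequency when $L$ is normal, and for general digraphs when $\alpha=1$. They leave the remaining case open. Yet it is on directed heterophilic graphs, with learned exponents near $0.3$, that they report some of their largest gains.

The directed case differs in kind. If $L$ is symmetric, a positive exponent changes neither the eigenvectors nor their order. If $L$ is not normal, the eigenvectors depend on $\alpha$, and neither the spectral theorem nor Perron–Frobenius theory applies to $L^\alpha$ in general.

### 1.2 Spectra of Random Directed Graphs

A Kesten–Stigum threshold compares the growth of a mean with the growth of a variance (Kesten and Stigum, 1966). Two such results are closest to ours. Coste and Stephan (2021) locate the outliers and eigenvector overlaps of sparse matrices with independent entries. Bordenave, Qiu and Zhang (2020) bound the second eigenvalue of a sparse bistochastic matrix with randomly permuted rows. Matching lower bounds on the spectral edge are now known for regular and Erdős–Rényi adjacency matrices (He and Huang, 2026; Coste and Zhu, 2026).

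These results do not cover $L^\alpha$, whose entries are dependent, signed, and mostly nonzero. We use the characteristic polynomial method of Bordenave, Chafaï and García-Zelada (2022), developed for digraphs by Coste (2023) and Coste, Lambert and Zhu (2024). Our main estimate needs only a symmetry, which the singular value calculus preserves.

### 1.3 Main Contributions

We locate the outlying eigenvalues of singular value transforms of class-exchangeable digraphs, with no independence, sparsity or positivity assumption (Theorem 3.3). We then compute the class separation of the fractional heat and Schrödinger equations at every depth (Theorem 4.1), and prove a sharp threshold for its survival (Theorem 4.2).

These results show that exponents below one help on a graph with duplicated neighborhoods (Corollary 4.3), and exponents above one help on block models (Theorem 5.1). On the latter, the best threshold over all filters is the inverse golden ratio. Nonlinearity, width and depth cannot improve it (Theorem 5.3).

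## 2 Preliminaries

We consider digraphs on $\{1,\dots,N\}$, with loops allowed. The adjacency matrix $A$ has $a_{ij}=1$ for an edge from $j$ to $i$. The symmetrically normalized adjacency is $L=D_{\rm in}^{-1/2}AD_{\rm out}^{-1/2}$, with $0^{-1/2}:=0$, and it satisfies $\|L\|\le1$. Here $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\rho$ the spectral radius. The symbols $O_P$ and $o_P$ refer to $N\to\infty$.

**Filters.** A *filter* is a continuous $f:[0,1]\to\mathbb R$ with $f(0)=0$, and $f^\diamond(L):=Uf(\Sigma)V^{\mathsf T}$. For $\alpha>0$, the notation $L^\alpha$ always refers to the filter $s^\alpha$, so that $L^{2m+1}=L(L^{\mathsf T}L)^m$. Every filter is a uniform limit of odd polynomials, and $\|f^\diamond(L)\|\le\sup|f|$.

**Classes.** The nodes form a fixed number $k$ of classes $\mathcal C_a$, of sizes $n_a$ with $n_a/N\to\pi_a>0$. For $v\in\mathbb C^k$, let $\hat v\in\mathbb C^N$ equal $v_a$ on $\mathcal C_a$, and put
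$$\|v\|_\pi^2=\sum_a\pi_a|v_a|^2,\qquad \operatorname{Var}_\pi(v)=\|v\|_\pi^2-|\pi^{\mathsf T}v|^2.$$
Let $\Pi$ be the orthogonal projection onto the vectors $\hat v$, and let $Q=I-\Pi$. The *class separation* of a vector $x\ne0$ with mean $\bar x$ is
$$\mathcal R(x)=\frac{\|\Pi x-\bar x\mathbf 1\|^2}{\|x\|^2}\in[0,1].$$
It is zero for constant features and close to zero for pure noise.

**Definition 2.1.** Let $\mathfrak S$ be the group of permutation matrices that preserve every class. A random digraph is *class-exchangeable* if $PA$ has the same law as $A$ for every $P\in\mathfrak S$.

Directed block models with independent edges are class-exchangeable. So is $PA_0$, for any fixed labelled digraph $A_0$ and uniform $P\in\mathfrak S$. This *shuffle* gives each node the in-neighborhood of a random classmate. It preserves all singular values, the in- and out-degree distributions, and the edge counts between classes.

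Replacing $A$ by $PA$ replaces $L$ by $PL$, and
$$f^\diamond(PL)=Pf^\diamond(L).\tag{1}$$
This identity, which fails for powers defined through eigenvalues, is the basis of our analysis.

## 3 Spectrum of Fractional Laplacians for Directed Graphs

Let $M=f^\diamond(L)$ for a sequence of class-exchangeable digraphs. The filter may depend on $N$.

**Definition 3.1.** The *mean matrix*, the *second moment matrix* and the *within-class variance* of $M$ are
$$(B_N)_{ab}=\frac1{n_a}\sum_{i\in\mathcal C_a,\,j\in\mathcal C_b}M_{ij},\qquad (S_N)_{ab}=\frac1{n_a}\sum_{i\in\mathcal C_a,\,j\in\mathcal C_b}M_{ij}^2,$$
$$\kappa_N(v)_a=\frac1{n_a}\sum_{i\in\mathcal C_a}|(QM\hat v)_i|^2 .$$

**Assumption 3.2.**

1. We have $\|M\|\le C$ for a constant $C$, and for each $b$ a uniformly chosen entry of $M\mathbf 1_{\mathcal C_b}$ is uniformly square integrable.
2. The quantities $B_N$, $S_N$ and $\kappa_N(v)$ converge in probability to deterministic limits $B$, $S$ and $\kappa(v)$.

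For a fixed filter, the first condition holds whenever the in-degrees, divided by the smallest positive out-degree, are uniformly integrable (Appendix A). For shuffles of deterministic graphs, the second condition then holds along a subsequence.

We define the *noise radius* by
$$r=\sqrt{\rho(S)} .$$
Short cycles with large weights can create further eigenvalues. To control them, for integers $\ell\ge2$ let $m_\ell$ be the least constant with
$$\max_a\frac1{n_a}\sum_{i\in\mathcal C_a}\sum_j|M_{ij}|^\ell\le m_\ell^\ell+o_P(1),$$
and set $\delta(R)=2k\inf_\ell(m_\ell/R)^\ell$. If all entries of $M$ are bounded in modulus by a constant smaller than $R$, then $\delta(R)=0$.

**Theorem 3.3.** *Suppose Assumption 3.2 holds.*

*(a) Every eigenvalue of $B$ with modulus greater than $r$ is within $o_P(1)$ of an eigenvalue of $M$.*

*(b) Let $R>r$ differ from the moduli of the eigenvalues of $B$, and let $\varepsilon>0$. With probability at least $1-\delta(R)-o(1)$, the eigenvalues of $M$ and of $B$ in $\{|\zeta|\ge R\}$ can be matched, with multiplicities, to within $\varepsilon$.*

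Some exceptional probability is unavoidable in (b). A sparse block model contains an isolated directed 2-cycle with probability bounded away from zero, and then $-1$ is an eigenvalue of every $L^\alpha$.

The proof, given in Appendix A, applies to any real random matrix with $PM\overset{d}{=}M$ for all $P\in\mathfrak S$. For $k=1$, it removes the sparsity and positivity hypotheses of Bordenave, Qiu and Zhang (2020), although it does not give their rates. It rests on the following dimension-free inequality, in which $X_{ab}$ denotes the block $\mathcal C_a\times\mathcal C_b$.

**Lemma 3.4.** *Let $X=QXQ$ be a complex matrix. Suppose that, for some positive numbers $h_1,\dots,h_k$ and $\varrho$,*
$$\sum_b\|X_{ab}\|_F^2\,h_b\le\varrho^2(n_a-1)h_a\quad\text{for all }a.$$
*If $P$ is uniform in $\mathfrak S$ and $\varrho|z|<1$, then*
$$\mathbb E\,|\det(I-zPX)|^2\le(1-\varrho^2|z|^2)^{-k}.$$

## 4 Class Separation for Fractional Laplacian Neural ODEs

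Diagonalizing $W$ decouples the channels. After rescaling time, each nonconstant channel solves
$$x'(t)=wMx(t),\qquad x(0)=x_0,\qquad |w|=1,$$
with $w=\pm1$ for the heat equation and complex $w$ for the Schrödinger equation.

Throughout this section Assumption 3.2 holds. The entries of $x_0$ are independent of each other and of the graph. Their law depends only on the class $a$, with mean $\mu_a$ and variance $\tau_a\in(0,\infty)$. Proofs are in Appendix B.

### 4.1 Exact Dynamics and the Threshold

**Theorem 4.1.** *Let $\psi(z)=\sum_n\psi_nz^n$ be entire with $\psi_0\ne0$, and put $v_m=\sum_{n>m}\psi_nB^{n-m-1}\mu$. Then, in probability,*
$$\mathcal R(\psi(M)x_0)\longrightarrow\frac{\operatorname{Var}_\pi(\psi(B)\mu)}{\|\psi(B)\mu\|_\pi^2+\sum_{m\ge0}\pi^{\mathsf T}S^m\big(\kappa(v_m)+|\psi_m|^2\tau\big)} .\tag{2}$$
*The denominator is the limit of $\|\psi(M)x_0\|^2/N$.*

The choice $\psi(z)=(1+hwz)^n$ describes the explicit Euler scheme. We write $\mathcal R_t$ for the right side of (2) with $\psi(z)=e^{twz}$, and define
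$$\gamma=\max\{\operatorname{Re}(w\lambda):\lambda\text{ is an eigenvalue of }B\}.$$

**Theorem 4.2.** *(a) There is a constant $C'$ such that*
$$\mathcal R_t\le C'(1+t)\,e^{-2rt}\operatorname{Var}_\pi(e^{twB}\mu).$$
*In particular, if $\gamma<r$, then $\mathcal R_t\to0$ exponentially fast.*

*(b) Suppose $\gamma>r$ is attained at a single simple eigenvalue $\lambda$, and the spectral projection $v$ of $\mu$ onto its eigenspace is nonzero. Then*
$$\mathcal R_t\longrightarrow\mathcal R_\infty:=\frac{\operatorname{Var}_\pi(v)}{\|v\|_\pi^2+\pi^{\mathsf T}(|\lambda|^2I-S)^{-1}\kappa(v)} .$$
*Moreover, for every $\varepsilon>0$,*
$$\lim_{T\to\infty}\liminf_{N\to\infty}\mathbb P\Big(\sup_{t\ge T}|\mathcal R(x(t))-\mathcal R_\infty|\le\varepsilon\Big)\ge1-\delta(\gamma).\tag{3}$$

There are thus three regimes.

- If $\gamma<r$, amplified noise overwhelms the class means.
- If $\gamma>r$ and $v$ is constant, the class means merge, as in classical oversmoothing.
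- If $\gamma>r$ and $v$ is not constant, the classes stay separated.

Statement (3) is uniform in depth, so it includes the limit $t\to\infty$ on a fixed large graph. All quantities in the theorem can be computed from the graph before it is shuffled.

### 4.2 A Graph That Requires a Small Exponent

The Squirrel and Chameleon graphs contain many duplicated neighborhoods (Platonov et al., 2023), and they are the graphs on which Maskey et al. (2023) learn their smallest exponents. The following model has the same feature.

Take eight nodes in four pairs, with two pairs in each of two classes. Give each node an incoming edge from the six nodes outside its pair. Take $N/8$ disjoint copies and shuffle the result.

**Corollary 4.3.** *On this digraph, let $M=L^\alpha$, $\mu_1\ne\mu_2$ and $\alpha_*=\log5/\log9\approx0.73$. If $\alpha>\alpha_*$, then $\mathcal R_t\to0$ for every $w$. If $0<\alpha<\alpha_*$ and $w=-1$, then (3) holds with $\mathcal R_\infty=1$ and $\delta(\gamma)=0$.*

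## 5 Thresholds for the Directed Stochastic Block Model

Fix balanced labels $y_i\in\{\pm1\}$, a degree $d>0$ and $\beta\in[-1,1]$. Let the $a_{ij}$ be independent, with
$$\mathbb P(a_{ij}=1)=\frac dN(1+\beta y_iy_j).$$
The graph is heterophilic if $\beta<0$. Put $\theta=\beta\sqrt d$, so that $\theta^2$ is the signal-to-noise ratio, and let
$$\theta_*^2=\frac{\sqrt5-1}2\approx0.618 .$$
Assumption 3.2 holds for every fixed filter. This fact and the results below are proved in Appendix C.

### 5.1 Linear Dynamics

A *profile* is an odd continuous $g:\mathbb R\to\mathbb R$ with $g(x)\sim cx^\alpha$ as $x\to\infty$, for some $c,\alpha>0$. We use the filter $f(s)=g(\sqrt d\,s)$. For $g(x)=\operatorname{sign}(x)|x|^\alpha$ this gives $L^\alpha$, up to a rescaling of time. For $|\theta|<1$, define
$$\nu_\theta(dx)=\frac{\sqrt{4-x^2}}{2\pi(1-\theta x+\theta^2)}\,dx\quad\text{on }[-2,2],$$
$$\lambda_g=\int g\,d\nu_\theta,\qquad r_g^2=\int g^2\,d\nu_0,\qquad s_g^2=\int g^2\,d\nu_\theta .$$

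**Theorem 5.1.** *Fix $\theta\in(-1,0)$, a profile $g$, and $\mu_1\ne\mu_2$.*

*(a) If $|\lambda_g|<r_g$, then for all large $d$ and every $w$ we have $\mathcal R_t\to0$.*

*(b) If $\lambda_g<-r_g$, then Theorem 4.2(b) applies with $w=-1$ for all large $d$. As $d\to\infty$,*
$$\delta(\gamma)\to0,\qquad \mathcal R_\infty\to\frac{\lambda_g^2-r_g^2}{s_g^2-r_g^2}>0 .$$

*(c) A profile with $\lambda_g<-r_g$ exists if and only if $\theta^2>\theta_*^2$.*

The exponent $\alpha=1$ has $\lambda_g=\theta$ and $r_g=1$, so it fails throughout this range. Other single exponents come close to the optimum:

| $\alpha$ | $\lambda_g$ | $r_g^2$ | (b) holds for |
|---|---|---|---|
| $3$ | $2\theta+\theta^3$ | $5$ | $\theta^2\ge0.70$ |
| $7$ | $14\theta+14\theta^3+6\theta^5+\theta^7$ | $429$ | $\theta^2\ge0.65$ |

The measure $\nu_\theta$ describes how $y$ is spread over the singular vectors of $L$ as $d\to\infty$, and it has no atoms. The filter therefore creates an informative eigenvector although no individual singular vector is informative.

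### 5.2 Nonlinear Networks

Let the features be $x_i=\varepsilon y_i+\xi_i$, with independent standard Gaussian $\xi_i$. As in robust reconstruction (Janson and Mossel, 2004), we ask whether a network can amplify them for arbitrarily small $\varepsilon>0$.

**Definition 5.2.** For a set $\mathcal F$ of filters, an *$\mathcal F$-network* is a finite recursion
$$h^0=x,\qquad h_i^{t+1}=\Phi_t\big(h_i^t,(f_1^\diamond(L)h^t)_i,\dots,(f_J^\diamond(L)h^t)_i\big),$$
with $f_j\in\mathcal F$ and Lipschitz maps $\Phi_t$ between Euclidean spaces, none depending on $N$. We set
$$\operatorname{Adv}_{\mathcal F}(\varepsilon)=\sup\lim_{N\to\infty}\frac1N\sum_i\mathbb E[y_ih_i],$$
where the supremum runs over networks of all depths and widths with outputs $h_i\in[-1,1]$.

Randomized rounding turns an advantage $a$ into accuracy $(1+a)/2$.

**Theorem 5.3.** *The following hold for every $d>0$.*

*(a) If $\theta^2<\theta_*^2$, then for every $\mathcal F$,*
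$$\operatorname{Adv}_{\mathcal F}(\varepsilon)^2\le\varepsilon^2\,\frac{1-\theta^4}{1-\theta^2-\theta^4}.$$

*(b) If $\theta^2>\theta_*^2$ and $\mathcal F$ contains $s^\alpha$ for all $\alpha$ in a nonempty open interval, then $\inf_{\varepsilon>0}\operatorname{Adv}_{\mathcal F}(\varepsilon)>0$.*

*(c) Let $\mathcal F=\{s\}$. If $\theta^2<1$, then $\operatorname{Adv}_{\mathcal F}(\varepsilon)^2\le\varepsilon^2/(1-\theta^2)$. If $\theta^2>1$, then $\inf_{\varepsilon>0}\operatorname{Adv}_{\mathcal F}(\varepsilon)>0$.*

The golden ratio has a combinatorial origin. Singular value filters propagate along alternating walks (Arrigo et al., 2016). On a tree, a stack of them can move information against the direction of an edge, but never twice in a row, and such patterns are counted by Fibonacci numbers.

For comparison, forgetting the directions gives an undirected block model with threshold $\theta^2=1/2$ (Massoulié, 2014; Mossel et al., 2015, 2018). Fractional powers close most, but provably not all, of the gap between $1$ and $1/2$.

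## 6 Conclusion

On class-exchangeable digraphs, the class information in a deep fractional Laplacian ODE is governed by a comparison between the eigenvalues of $B$ and the radius $\sqrt{\rho(S)}$. Both depend on the exponent, which can therefore decide between recovery and failure. On the block model, the resulting gain has an exact limit that also binds nonlinear networks.

**Limitations and Future Work.** The negative statements take $N\to\infty$ before the depth, and we do not prove them at depths that grow arbitrarily fast with $N$. We do not treat the critical cases. Class-exchangeability excludes systematic edge reciprocity. Theorem 5.3(b) uses several exponents, and the nonlinear threshold for one fractional exponent remains open. Corollary 4.3 suggests an explanation for the small exponents learned in practice, but we have not tested it on data.

## A Appendix for Section 3

We first verify the sufficient condition for Assumption 3.2(1). The matrix $L^{2m+1}$ equals $D_{\rm in}^{1/2}TD_{\rm out}^{-1/2}$, where $T$ is a product of the substochastic matrices $D_{\rm in}^{-1}A$ and $D_{\rm out}^{-1}A^{\mathsf T}$. Hence $|(L^{2m+1}\mathbf 1_{\mathcal C_b})_i|^2$ is at most $d_i^{\rm in}$ divided by the smallest positive out-degree. This covers odd polynomials, and uniform approximation covers all filters.

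### A.1 Proof of Lemma 3.4

Hall, Puder and Sawin (2018) used exterior powers of the standard representation to compute expected characteristic polynomials. Fyodorov and Khoruzhenko (2007) computed second moments for Haar unitary matrices. The proof combines these two ideas.

Conjugation by the diagonal matrix equal to $\sqrt{h_a}$ on $\mathcal C_a$, which commutes with $P$ and $Q$, reduces the claim to $h_a=1$. Let $\mathcal H_a$ be the space of vectors supported on $\mathcal C_a$ with sum zero, so that $\operatorname{ran}Q=\bigoplus_a\mathcal H_a$.

The representations $\bigwedge^m\mathcal H_a$ of the symmetric group of $\mathcal C_a$, for $0\le m<n_a$, are irreducible and correspond to the distinct partitions $(n_a-m,1^m)$ (Fulton and Harris, 1991, Proposition 3.12 and Exercise 4.6). Thus the exterior algebra of $\operatorname{ran}Q$ is the sum of the pairwise non-isomorphic irreducible representations
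$$E_{\mathbf m}=\bigotimes_a{\textstyle\bigwedge}^{m_a}\mathcal H_a$$
of $\mathfrak S$. Let $P_{\mathbf m}$ and $X_{\mathbf m}$ be the diagonal blocks of $\bigwedge P$ and $\bigwedge X$ on $E_{\mathbf m}$. Since $\bigwedge P$ is block diagonal,
$$\det(I-zPX)=\sum_{\mathbf m}(-z)^{|\mathbf m|}\operatorname{tr}(P_{\mathbf m}X_{\mathbf m}).$$
Schur orthogonality gives
$$\mathbb E|\det(I-zPX)|^2=\sum_{\mathbf m}|z|^{2|\mathbf m|}\frac{\|X_{\mathbf m}\|_F^2}{\dim E_{\mathbf m}} .$$

Write $X$ in a union of orthonormal bases of the $\mathcal H_a$, and let $t_i$ be the squared norm of row $i$. Within each $\mathcal H_a$, the mean of the $t_i$ is at most $\varrho^2$. The entries of $X_{\mathbf m}$ are the minors $\det X_{I,J}$, where $I$ and $J$ each contain $m_a$ indices from every $\mathcal H_a$. The Cauchy–Binet formula and Hadamard's inequality give
$$\sum_J|\det X_{I,J}|^2\le\det(XX^*)_{I,I}\le\prod_{i\in I}t_i .$$
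Summing over $I$ and applying Maclaurin's inequality in each class yields
$$\|X_{\mathbf m}\|_F^2\le\prod_a\binom{n_a-1}{m_a}\varrho^{2m_a}=\varrho^{2|\mathbf m|}\dim E_{\mathbf m}.$$
Summing $k$ geometric series proves the lemma. ∎

### A.2 Resolvent Bounds

By (1), we may write $M=PM'$, where $M'$ is a copy of $M$ and $P$ is independent and uniform in $\mathfrak S$. We condition on $M'$, after discarding an event of probability $o(1)$ so that its statistics are within $o(1)$ of their limits. Put
$$X=QM'Q,\qquad Y=PX=QMQ,\qquad q_N(z)=\det(I-zY).$$
The matrix $M'-X$ has rank at most $2k$ and bounded norm, hence bounded Frobenius norm. Therefore $X$ has the same limits $S$ and $m_\ell$ as $M$.

**Lemma A.1.** *For $R>r$ there is a constant $C_R$ such that, for large $N$ and all fixed $c,u\in\operatorname{ran}Q$,*
$$\mathbb E\sup_{|z|\le1/R}|q_N(z)|^2\le C_R,\tag{4}$$
$$\mathbb E\sup_{|\zeta|\ge R}|q_N(1/\zeta)\,u^*(\zeta-Y)^{-1}Pc|^2\le C_R\|u\|^2\|c\|^2/N,\tag{5}$$
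$$\mathbb E\sup_{|\zeta|\ge R}\|q_N(1/\zeta)(\zeta-Y)^{-1}Pc\|^2\le C_R\|c\|^2.\tag{6}$$
*The expressions in (5) and (6) are understood as polynomials in $1/\zeta$.*

*Proof.* Choose $r<\varrho_0<\varrho<R$. The vector $h=(\varrho_0^2I-S)^{-1}\mathbf 1$ is positive and satisfies $Sh<\varrho_0^2h$. Let $c,u$ be unit vectors and let $\eta=\varepsilon\sqrt N$, with $\varepsilon>0$ small and fixed. For large $N$, both $X$ and $X+\eta cu^*$ satisfy the hypothesis of Lemma 3.4 with $\varrho$. By subharmonicity, both of their determinants obey a bound of the form (4). The matrix determinant lemma gives
$$q_N(1/\zeta)-\det\big(I-\zeta^{-1}P(X+\eta cu^*)\big)=\eta\,q_N(1/\zeta)\,u^*(\zeta-Y)^{-1}Pc .$$
Dividing by $\eta$ proves (5). Summing (5) over an orthonormal basis of vectors $u$ proves (6). ∎

By (4) and Montel's theorem, $(q_N)$ is tight in the space of holomorphic functions on $\{|z|<1/r\}$. Since $q_N(0)=1$, each Taylor coefficient of $1/q_N$ is tight. Comparing coefficients in (5) therefore gives, for fixed $m$,
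$$u^*Y^mPc=O_P\big(\|u\|\|c\|/\sqrt N\big).\tag{7}$$

### A.3 Moments

For a tuple $\mathbf i=(i_1,\dots,i_p)$ of distinct indices, put $\omega(\mathbf i)=Y_{i_1i_2}\cdots Y_{i_pi_1}$. Sums over $|\mathbf i|=p$ run over such tuples.

**Lemma A.2.** *(a) For fixed $m\ge1$,*
$$\operatorname{tr}Y^m=\sum_{p\mid m}\ \sum_{|\mathbf i|=p}\omega(\mathbf i)^{m/p}+o(1)\quad\text{in }L^2 .$$
*The term $p=m$ has second moment $m\operatorname{tr}S^m+o(1)$.*

*(b) Let $c,c'\in\operatorname{ran}Q$ have uniformly bounded entries, and put $b_a=n_a^{-1}\sum_{i\in\mathcal C_a}\overline{c_i}\,c_i'$. For fixed $m,l\ge0$,*
$$N^{-1}(Y^mPc)^*Y^lPc'=\mathbf 1_{m=l}\,\pi^{\mathsf T}S^mb+o(1)\quad\text{in }L^2 .$$

*Proof.* We use Theorem 6 of Mingo and Speicher (2012). Attach an $N\times N$ matrix to each edge of a connected multigraph, and sum the product of the entries over all labellings of the vertices. The result has modulus at most $N^e$ times the product of the norms. Here $e=1$ if the graph is two-edge connected, and otherwise $e$ is half the number of leaves in its tree of two-edge connected components. Thus $e=1$ for at most two vertices, and $e\le(h-1)/2$ for $h\ge3$ vertices. Class restrictions and bounded vertex weights are encoded by loops carrying diagonal matrices.

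The following expansion is in the style of Male (2020). Write $(Px)_i=x_{\sigma(i)}$, so that $Y_{ij}=X_{\sigma(i)j}$. Each moment we need is a sum over one or more walks. Group its terms by their *pattern*: the equalities among the indices, together with their classes. A pattern defines a directed multigraph, say with $p$ nodes.

Split each node into a column vertex, labelled $i$, and a row vertex, labelled $\sigma(i)$. The column vertex takes the incoming arcs. The row vertex takes the outgoing arcs and any weights $c,c'$. The expectation for the pattern is a sum over labellings that are injective on rows and on columns, multiplied by $(1+O(1/N))\prod_{\text{nodes}}n_a^{-1}$.

By Möbius inversion, this sum is the unrestricted sum plus a fixed combination of unrestricted sums in which some rows or some columns are merged. A graph with $h$ vertices, of which $\iota$ meet no $X$-edge, contributes
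$$O\big(N^{-p+(h+\iota)/2}\big),\qquad h\le2p.\tag{8}$$
There is a further factor $N^{-1/2}$ if some component has at least three vertices. The contribution is zero if some component is a single unweighted $X$-edge or a single vertex with one weight, because $X=QXQ$ and $c,c'\in\operatorname{ran}Q$.

(a) Fix a pattern for $\operatorname{tr}Y^m$ and expand the second moment of its sum. Closed walks have $\iota=0$. By (8), only unmerged graphs whose components all have two vertices survive. Every node then has exactly one in-neighbor and one out-neighbor. So the second moment tends to zero unless the original walk runs $m/p$ times around a cycle of length $p$.

For $p=m$, the two walks in the second moment trace either disjoint cycles, which contribute zero, or the same cycle. There are $m$ relative shifts of the same cycle, and each contributes $\operatorname{tr}S^m+o(1)$.

(b) Call the left side $F$. It is $1/N$ times a sum over two walks with a common start and a weight at each end. An isolated column vertex must contain the start. An isolated row vertex carries at least one weight, and it must carry two to contribute. Hence $\iota\le2$.

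By (8), the surviving graphs are unmerged, have $\iota=2$, and have components of size at most two. Their pattern is a simple directed path that both walks traverse completely. This forces $m=l$, and summing over the classes gives $\mathbb EF=\mathbf 1_{m=l}\pi^{\mathsf T}S^mb+o(1)$.

For $\mathbb E|F|^2$ there are two starts and four weights, so $\iota\le4$. The surviving patterns consist of two disjoint such paths. Thus $\mathbb E|F|^2=|\mathbb EF|^2+o(1)$. ∎

**Lemma A.3.** *Let $r<R_0<R$. There are events $\mathcal E_N$, with $\liminf\mathbb P(\mathcal E_N)\ge1-\delta(R_0)$, on which $\sup_{|z|\le1/R}|q_N(z)|^{-1}=O_P(1)$.*

*Proof.* Averaging over $\sigma$ and dropping the injectivity constraints gives
$$\mathbb E\sum_{|\mathbf i|=p}|\omega(\mathbf i)|^\ell\le km_\ell^{\ell p}+o(1),\qquad \mathbb E\sum_{|\mathbf i|=p}|\omega(\mathbf i)|^2\le\operatorname{tr}S^p+o(1)\le kr^{2p}+o(1).$$
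Let $\mathcal E_N$ be the event that $|\omega(\mathbf i)|\le R_0^p$ for all tuples of length $p\le J_N$. If $J_N\to\infty$ slowly enough, Markov's inequality gives
$$\limsup\mathbb P(\mathcal E_N^c)\le\min\Big\{1,\ \inf_\ell k\sum_{p\ge1}(m_\ell/R_0)^{\ell p}\Big\}\le\delta(R_0).$$
On $\mathcal E_N$, we have $|\omega|^{m/p}\le R_0^{m-2p}|\omega|^2$ for each proper divisor $p$ of $m$, once $N$ is large. By Lemma A.2(a),
$$\limsup\mathbb E\big[|\operatorname{tr}Y^m|\,\mathbf 1_{\mathcal E_N}\big]\le2kmR_0^m .$$

Let $(q,\chi)$ be any subsequential limit in law of $(q_N,\mathbf 1_{\mathcal E_N})$. The $m$th Taylor coefficient of $\log q_N$ at zero is $-\operatorname{tr}Y^m/m$, and it is a continuous function of $q_N$. By Fatou's lemma, the coefficients $e_m$ of $\log q$ satisfy $\mathbb E[\chi|e_m|]\le2kR_0^m$.

On $\{\chi=1\}$, the series $\sum_m e_mz^m$ therefore converges almost surely for $|z|<1/R_0$. Its exponential is $q$, so $\min_{|z|\le1/R}|q(z)|>0$. Since this holds for every subsequential limit, the claim follows. ∎

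### A.4 Proof of Theorem 3.3

On the $k$-dimensional space $\operatorname{ran}\Pi$, define
$$\Xi(\zeta)=\Pi MQ(\zeta-Y)^{-1}QM\Pi=\Pi M'Q(\zeta-Y)^{-1}P\,QM'\Pi .$$
In the basis of class indicators, $\Pi M\Pi$ has matrix $B_N$. The Schur complement formula gives
$$\det(\zeta-M)=\zeta^{N-k}q_N(1/\zeta)\det\big(\zeta-B_N-\Xi(\zeta)\big).\tag{9}$$
By (5), $q_N(1/\zeta)\Xi(\zeta)=O_P(N^{-1/2})$ uniformly on $\{|\zeta|\ge R\}$, for every $R>r$.

(b) On $\mathcal E_N$, Lemma A.3 shows that $q_N(1/\zeta)\ne0$ and $\Xi(\zeta)=o_P(1)$ uniformly on $\{|\zeta|\ge R\}$, up to an event of probability $o(1)$. Rouché's theorem in (9) gives the matching. Finally let $R_0\uparrow R$. Then $\delta(R_0)\to\delta(R)$, since $\delta$ is nonincreasing and upper semicontinuous.

(a) Let $\lambda$ be such an eigenvalue, and pass to a subsequence along which $q_N$ converges in law to some $q$, with $q(0)=1$. By Fubini's theorem, for almost every small $\varepsilon$ the function $q(1/\zeta)$ almost surely has no zero on $|\zeta-\lambda|=\varepsilon$. Then $\Xi=o_P(1)$ on this circle. With probability tending to one, the last factor in (9) has positive winding number there. The remaining factor is a polynomial, so the circle encloses an eigenvalue of $M$. ∎

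## B Appendix for Section 4

The pair $(M,x_0)$ is invariant in law under left multiplication by $\mathfrak S$. We may thus write $(M,x_0)=(PM',Px_0')$ and condition on $(M',x_0')$. Both $QM\hat v$ and $Qx_0$ then have the form $Pc$ used in Appendix A.

### B.1 Proof of Theorem 4.1

First let $\psi$ be a polynomial. We have
$$x_0=\hat\mu+Qx_0+o_P(\sqrt N),\qquad M\hat v=\widehat{B_Nv}+QM\hat v .$$
By (7), $MY^mPc=Y^{m+1}Pc+O_P(\|c\|/\sqrt N)$. Induction on the degree gives
$$\psi(M)x_0=\widehat{\psi(B)\mu}+\sum_mY^m\big(QM\hat v_m+\psi_mQx_0\big)+o_P(\sqrt N).$$
The sum lies in $\operatorname{ran}Q$. The class-wise mean squares of the $m$th bracket converge to $\kappa(v_m)+|\psi_m|^2\tau$. Indeed, given $M$, the cross term has mean zero and variance $O(1/N)$.

By uniform square integrability, each bracket can be approximated in normalized $L^2$ by a vector in $\operatorname{ran}Q$ with bounded entries: truncate, then apply $Q$. Since $\|Y\|\le C$, Lemma A.2(b) extends to the brackets. This proves (2).

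For entire $\psi$, truncate the Taylor series. The error in $\psi(M)$ is uniformly small because $\|M\|\le C$. On the right side of (2), the row sums of $S^m$ are at most $C^{2m}$, and
$$v_m=\frac1{2\pi i}\oint\frac{\psi(\zeta)}{\zeta^{m+1}}(\zeta-B)^{-1}\mu\,d\zeta,\qquad \psi_m=\frac1{2\pi i}\oint\frac{\psi(\zeta)}{\zeta^{m+1}}\,d\zeta,\tag{10}$$
with integrals over $|\zeta|=C+1$. Dominated convergence completes the proof. ∎

### B.2 Proof of Theorem 4.2

(a) Since $S$ is nonnegative, $\mathbf 1^{\mathsf T}S^m\mathbf 1\ge r^{2m}$. As $\pi$ and $\tau$ are positive, the denominator in (2) is at least
$$c\sum_m\frac{(rt)^{2m}}{m!^2}\ge\frac{c'e^{2rt}}{1+t}.$$
The last step applies Stirling's formula to the term $m=\lfloor rt\rfloor$.

(b) Choose $r<R_0<R<\gamma'<\gamma$, with $R$ different from the moduli of the eigenvalues of $B$, and with $\gamma'>\operatorname{Re}(w\lambda')$ for all eigenvalues $\lambda'\ne\lambda$. Let $\Gamma$ be the boundary of
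$$\{\zeta:|\zeta|\le C+1,\ \operatorname{Re}(w\zeta)\le\gamma'\}.$$
It encloses the disc of radius $R$ and every eigenvalue of $B$ except $\lambda$. Put $\eta=\gamma-\gamma'$. Moving the contour in (10) to $\Gamma$ gives, uniformly in $m$,
$$e^{-tw\lambda}v_m=\lambda^{-m-1}v+O(e^{-\eta t}R^{-m}),\qquad e^{-tw\lambda}\psi_m=O(e^{-\eta t}R^{-m}).$$
Also $e^{-tw\lambda}e^{twB}\mu\to v$. Divide the numerator and denominator of (2) by $e^{2\gamma t}$. Each coordinate of $\kappa$ is a Hermitian form and $\sum_mR^{-2m}S^m$ converges, so dominated convergence gives $\mathcal R_t\to\mathcal R_\infty$.

To prove (3), we work on $\mathcal E_N$. By Section A.4, up to an event of probability $o(1)$, $M$ has exactly one eigenvalue $\lambda_N$ outside $\Gamma$. It is simple, and $\lambda_N=\lambda+o_P(1)$. By (6) and Lemma A.3, uniformly on $\Gamma$,
$$\|(\zeta-Y)^{-1}QM\Pi\|=O_P(1),\qquad\|(\zeta-Y)^{-1}Qx_0\|=O_P(\sqrt N).$$
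The Schur complement $\zeta-B_N-\Xi(\zeta)$ has a bounded inverse on $\Gamma$. Block inversion therefore gives $\sup_\Gamma\|(\zeta-M)^{-1}x_0\|=O_P(\sqrt N)$.

Let $x_\infty$ be the spectral projection of $x_0$ onto the eigenspace of $\lambda_N$. Cauchy's formula yields
$$\sup_{t\ge0}\,e^{\eta t/2}\,\|e^{-tw\lambda_N}x(t)-x_\infty\|=O_P(\sqrt N).\tag{11}$$
For fixed large $T$, Theorem 4.1 shows that $\mathcal R(x(T))$ is close to $\mathcal R_\infty$ and that $\|e^{-Tw\lambda_N}x(T)\|\ge\frac12\|v\|_\pi\sqrt N$, with probability tending to one. By (11), all vectors $e^{-tw\lambda_N}x(t)$ with $t\ge T$ are within $e^{-\eta T/2}O_P(\sqrt N)$ of the one at time $T$, where the $O_P$ term does not depend on $T$.

Since $\mathcal R$ is invariant under complex scaling and Lipschitz on the unit sphere, (3) follows with $\delta(R_0)$ in place of $\delta(\gamma)$. Let $R_0\uparrow\gamma$. ∎

### B.3 Proof of Corollary 4.3

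Before the shuffle, let $E_0$ and $E_1$ be the orthogonal projections onto the vectors constant on each copy and on each pair, respectively. Then $L=E_0-\frac13(E_1-E_0)$, so
$$L^\alpha=E_0-s(E_1-E_0),\qquad s=3^{-\alpha}.$$
The constant vector and the label vector are eigenvectors, with eigenvalues $1$ and $-s$. Hence these are the eigenvalues of $B$, and $\kappa=0$.

Every row has squared norm $(1+3s^2)/8$, which therefore equals $r^2$. Thus $s>r$ exactly when $5s^2>1$, that is, when $\alpha<\alpha_*$.

If $s<r$, apply Theorem 4.2(a) with $\operatorname{Var}_\pi(e^{twB}\mu)=O(e^{2st})$. If $s>r$ and $w=-1$, then $\gamma=s$ and $v$ is a nonzero multiple of $(1,-1)$, so $\mathcal R_\infty=1$. The nonzero entries of $L^\alpha$ are $(1+s)/8$ and $(1-3s)/8$. Both have modulus at most $1/4<s$, so $\delta(\gamma)=0$. ∎

## C Appendix for Section 5

We use the standard local limit of the block model (Mossel et al., 2015), here with mean total degree $2d$ and uniformly oriented edges. It is a rooted tree $(\mathcal T,o)$ in which each node has, as children, independent Poisson$(d)$ numbers of in-neighbors and out-neighbors. Given $\mathcal T$, the root label is uniform, and labels flip independently along edges with probability $(1-\beta)/2$. Thus $\mathbb E[y_oy_v\mid\mathcal T]=\beta^{|v|}$, where $|v|$ is the depth of $v$. As a local limit of finite graphs, the tree satisfies the mass transport principle (Aldous and Lyons, 2007).

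Averages of local functions bounded by a polynomial in the neighborhood size converge in probability to their expectations on the tree. This gives Assumption 3.2(2) for polynomial filters, and uniform approximation gives it for all filters. The in-degrees are uniformly integrable, so Assumption 3.2(1) holds as well.

### C.1 Proof of Theorem 5.1

The model is symmetric in the two classes. Hence $B$ has eigenvectors $(1,1)$ and $(1,-1)$, with eigenvalues $\lambda_0$ and $\lambda$, and $S\mathbf 1=r^2\mathbf 1$, where
$$\lambda_0=\lim\frac{\mathbf 1^{\mathsf T}M\mathbf 1}N,\qquad\lambda=\lim\frac{y^{\mathsf T}My}N,\qquad r^2=\lim\frac{\|M\|_F^2}N .$$
With $s^2=\lim\|My\|^2/N$, we have $\kappa((1,-1))=(s^2-\lambda^2)\mathbf 1$. When $\lambda$ is the dominant eigenvalue, Theorem 4.2(b) therefore gives
$$\mathcal R_\infty=\frac{\lambda^2-r^2}{s^2-r^2}.\tag{12}$$

**The spectral measures.** Let
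$$H=\sqrt d\begin{pmatrix}0&L\\L^{\mathsf T}&0\end{pmatrix},\qquad\text{so that}\qquad g(H)=\begin{pmatrix}0&M\\M^{\mathsf T}&0\end{pmatrix}.$$
Let $\nu_{d,\theta}$ be the limiting spectral measure of $H$ at $(y,y)/\sqrt{2N}$. The bipartite graph of $H$ converges locally to a Poisson$(d)$ Galton–Watson tree, with edge weights $H_{uv}=\sqrt{d/(\deg u\deg v)}$. On that tree,
$$\int x^m\,d\nu_{d,\theta}=\mathbb E\sum_v(H^m)_{ov}\,\beta^{|v|}.\tag{13}$$
In particular, $\nu_{d,0}$ is the limiting eigenvalue distribution of $H$. Since $A$ and $A^{\mathsf T}$ have the same law,
$$\lambda=\int g\,d\nu_{d,\theta},\qquad r^2=\int g^2\,d\nu_{d,0},\qquad s^2=\int g^2\,d\nu_{d,\theta}.$$

Group the walks in (13) by isomorphism type. Consider a type that visits $e$ edges and ends at depth $j$. Its expected number of embeddings is $d^e$. Given an embedding, each visited node has an independent Poisson$(d)$ number of further neighbors. Moreover, $d/(c+\operatorname{Poisson}(d))\to1$ in every $L^p$, for fixed $c\ge1$. The type thus contributes $(1+o(1))\theta^jd^{\,e-(m+j)/2}$ as $d\to\infty$.

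We have $m\ge2e-j$, with equality exactly when every step goes to a new child or to the parent. These types correspond to the $m$-step paths from $0$ to $j$ on the nonnegative integers, with steps $\pm1$. Let $c_{mj}$ be their number.

Define $U_{-1}=0$, $U_0=1$ and $xU_j=U_{j+1}+U_{j-1}$. Then $x^m=\sum_jc_{mj}U_j$. These Chebyshev polynomials form an orthonormal basis of $L^2(\nu_0)$, and $\sum_j\theta^jU_j=(1-\theta x+\theta^2)^{-1}$. Hence
$$\int U_j\,d\nu_\theta=\theta^j,\tag{14}$$
and (13) converges to $\sum_jc_{mj}\theta^j=\int x^m\,d\nu_\theta$. Since $\nu_\theta$ has compact support, the convergence extends to continuous functions of polynomial growth. Therefore $(\lambda,r,s)\to(\lambda_g,r_g,s_g)$.

Part (a) now follows from Theorem 4.2(a), because $\operatorname{Var}_\pi(e^{twB}\mu)=O(e^{2|\lambda|t})$.

**The constant mode.** The limiting spectral measure of $H/\sqrt d$ at the constant unit vector is supported on $[-1,1]$. Its mean is $d\,(\mathbb E(1+\operatorname{Poisson}(d))^{-1/2})^2$, which tends to $1$. The measure therefore converges to a point mass at $1$, and $d^{-\alpha/2}\lambda_0\to c>0$. Under the hypothesis of (b), $\lambda$ is thus dominant for $w=-1$ and large $d$. Formula (12) gives the limit of $\mathcal R_\infty$.

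**The exceptional probability.** It suffices to show that $m_4\to0$. For odd $m$, expand $\mathbb E\sum_v(H^m)_{ov}^4$ over four walks from $o$ to $v$, whose union has $e$ edges. Every edge is traversed at least twice. The nonempty path from $o$ to $v$ is traversed at least four times. So $4m\ge2e+2$, and each type contributes $O(d^{\,e-2m})=O(1/d)$. This proves $m_4\to0$ for odd polynomials.

For a general profile, use $\sum_{ij}|E_{ij}|^4\le\operatorname{tr}E^4$ for the symmetric matrix $E=(g-p)(H)$, where $p$ is an odd polynomial. It gives
$$\limsup_{d\to\infty}m_4\le2\|g-p\|_{L^4(\nu_0)},$$
and the right side can be made arbitrarily small. This completes (b).

**The best profile.** Expand $g=\sum_{j\text{ odd}}g_jU_j$ in $L^2(\nu_0)$. By (14) and the Cauchy–Schwarz inequality,
$$\lambda_g^2\le r_g^2\sum_{j\text{ odd}}\theta^{2j}=r_g^2\,\frac{\theta^2}{1-\theta^4}.$$
The last factor exceeds $1$ exactly when $\theta^2>\theta_*^2$. In that case, choose $J$ with
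$$\Lambda:=\sum_{m=0}^J\theta^{4m+2}>1.\tag{15}$$
The profile $g=\sum_{m\le J}|\theta|^{2m+1}U_{2m+1}$ has $\lambda_g=-\Lambda<-\sqrt\Lambda=-r_g$. This proves (c). ∎

### C.2 Proof of Theorem 5.3

**Reduction to the tree.** Changing the filters of a fixed network by at most $\eta$ in the supremum norm changes its output by $O(\eta)$ in normalized $L^2$, uniformly in $N$. Linear combinations of filters can be absorbed into the maps $\Phi_t$.

The powers $s^\alpha$, with $\alpha$ in an open interval, span a dense set of filters. Indeed, a finite signed measure on $(0,1]$ that annihilates them annihilates $s^\alpha$ for all $\alpha>0$ by analyticity, and hence is zero. In (a) and (b) we may therefore work with the filters $s^{2m+1}$, $m\ge0$. Such networks are local, so their advantage is $\mathbb E[y_oh_o]$ on $\mathcal T$.

Write $\mathsf F$ for a step from a node to an in-neighbor, and $\mathsf B$ for a step to an out-neighbor. Let $\mathcal N_m(u)$ be the set of endpoints of simple paths from $u$ with word $\mathsf F(\mathsf{BF})^m$. On a tree,
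$$(L^{2m+1})_{uv}>0\iff v\in\mathcal N_0(u)\cup\dots\cup\mathcal N_m(u).\tag{16}$$
To see this, note that the entry is a sum of positive weights over walks with word $\mathsf F(\mathsf{BF})^m$. Erasing a backtrack preserves the form of the word, and a shorter path can be padded with backtracks.

**Proof of (a).** A concatenation of paths with words $\mathsf F(\mathsf{BF})^m$ reads $\mathsf{FF}$ at each junction, so it never backtracks. By (16), the output $h_o$ depends only on $\mathcal T$ and on finitely many features $x_v$ with $v\in\mathcal V$. Here $\mathcal V$ is the set of nodes whose word from $o$ is such a concatenation, possibly empty.

A word of length $n$ is realized by $d^n$ nodes on average, and its decomposition into blocks is unique. Hence
$$\mathbb E\sum_{v\in\mathcal V}\beta^{2|v|}=\sum_{j\ge0}\Big(\frac{\theta^2}{1-\theta^4}\Big)^j=\frac{1-\theta^4}{1-\theta^2-\theta^4}.\tag{17}$$

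We now condition on $\mathcal T$ and use a version of the subadditivity argument of Evans et al. (2000). Let $Z_1,Z_2$ be the posterior means of a uniform sign given two symmetric, conditionally independent observations. The joint law of the observations has density $1+Z_1Z_2$ with respect to the product of their marginals. The joint posterior mean is $Z=(Z_1+Z_2)/(1+Z_1Z_2)$. Averaging over signs under the product law gives
$$\mathbb EZ^2=\mathbb E_\otimes\frac{(Z_1+Z_2)^2}{1+Z_1Z_2}=\mathbb E_\otimes\frac{Z_1^2+Z_2^2-2Z_1^2Z_2^2}{1-Z_1^2Z_2^2}\le\mathbb EZ_1^2+\mathbb EZ_2^2 .$$

Passing from a child to its parent multiplies a posterior mean by $\beta$. A single feature has posterior mean $\tanh(\varepsilon x_v)$, whose second moment is $\mathbb E\tanh(\varepsilon^2+\varepsilon\xi)\le\varepsilon^2$. By induction over the tree, the posterior mean of $y_o$ given the relevant features has second moment at most $\varepsilon^2\sum_{v\in\mathcal V}\beta^{2|v|}$. Since $|h_o|\le1$, the Cauchy–Schwarz inequality and (17) prove (a).

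**Proof of (b).** Choose $J$ and $\Lambda>1$ as in (15). For a scalar field $h$ on the tree, define
$$(Kh)_u=\Lambda^{-1}\sum_{m\le J}\beta^{2m+1}\sum_{v\in\mathcal N_m(u)}h_v .$$
Let $Z_n^{(u)}=y_u(K^nx)_u/\varepsilon$ and $Z_n=Z_n^{(o)}$. With $\mathcal N=\bigcup_{m\le J}\mathcal N_m(o)$,
$$Z_{n+1}=\Lambda^{-1}\sum_{v\in\mathcal N}\beta^{|v|}y_oy_v\,Z_n^{(v)}.$$

The variable $Z_n^{(v)}$ depends only on $y_vx_v$ and on the branches through the in-neighbors of $v$, with signs taken relative to $y_v$. The alternating paths from $o$ meet $v$ only through its out-neighbors. So these branches are disjoint from the paths and from each other. Given $\mathcal N$ and its labels, the $Z_n^{(v)}$ are thus independent copies of $Z_n$. It follows that
$$\mathbb EZ_n=1,\qquad\operatorname{Var}Z_{n+1}=c+\Lambda^{-1}\operatorname{Var}Z_n,$$
where $c=\operatorname{Var}(\Lambda^{-1}\sum_{v\in\mathcal N}\beta^{|v|}y_oy_v)$ is finite and does not depend on $\varepsilon$. For each $\varepsilon$, some $n$ therefore satisfies $\mathbb EZ_n^2\le b:=2+c/(1-\Lambda^{-1})$.

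Let $\operatorname{clip}$ be the projection onto $[-1,1]$. It is odd and satisfies $\operatorname{clip}(u)\ge u-u^2$. Hence the field $\operatorname{clip}(K^nx/(2b\varepsilon))$ has advantage at least $1/(4b)$.

It remains to approximate this field by networks. Call a field *reachable* if its value at $o$ is a limit in probability of network outputs. The field $x$ is reachable. We show that $Kh$ is reachable whenever $h$ is, using the noisy features as node identifiers, as in Abboud et al. (2021).

First let $h$ be the output of a network, and keep $x$ as a separate channel. Consider the finite measures
$$\omega_m=\sum_v(L^{2m+1})_{ov}\,\delta_{(x_v,h_v)},\qquad m\le J .$$
The $x_v$ are almost surely distinct. By (16), the atoms of $\omega_m$ are then in bijection with $\mathcal N_0(o)\cup\dots\cup\mathcal N_m(o)$. Summing the second coordinates of the atoms, and taking differences in $m$, shows that $(Kh)_o$ is a measurable function of $\omega_0,\dots,\omega_J$.

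Choose a countable convergence-determining family of bounded Lipschitz functions $\chi_j$ on $\mathbb R^2$. The variables
$$\int\chi_j\,d\omega_m=\big(L^{2m+1}\chi_j(x,h)\big)_o$$
generate the same $\sigma$-algebra as the measures. Therefore $(Kh)_o$ is a limit in probability of Lipschitz functions of finitely many of these variables. Each such function is a network output, so $Kh$ is reachable.

Now let $h$ be the limit of network outputs $h^{(j)}$. For $\eta>0$, mass transport gives
$$\mathbb E\sum_{v\in\mathcal N_m(o)}\mathbf 1\{|h_v^{(j)}-h_v|>\eta\}=\mathbb E\Big[\#\{u:o\in\mathcal N_m(u)\}\,\mathbf 1\{|h_o^{(j)}-h_o|>\eta\}\Big].$$
The right side tends to zero by dominated convergence. Thus $(Kh^{(j)})_o\to(Kh)_o$ in probability, and $Kh$ is reachable. By induction, $K^nx$ is reachable. Bounded convergence gives $\operatorname{Adv}_{\mathcal F}(\varepsilon)\ge1/(4b)$ for every $\varepsilon>0$.

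**Proof of (c).** With $\mathcal F=\{s\}$, only the block $\mathsf F$ is available. The sum (17) becomes $1/(1-\theta^2)$, which gives the upper bound. If $\theta^2>1$, the proof of (b) applies with $J=0$ and uses only $L$. ∎
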